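# Learning to Reason by Counting Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khardon and Roth proved that an agent can learn to answer entailment queries about any world with a short DNF, provided that the queries share a small monotone basis. Their proof constructs a Boolean hypothesis from the agent's memory and studies it using the monotone theory, least upper bounds, and characteristic models.

We give a proof that uses neither the hypothesis nor any theorem about these notions. Each mistake adds a model to the memory, and each stored model is determined by one term of the DNF and one element of the basis. The argument takes two short paragraphs, starts from the definitions, and gives the original mistake bound.

The same lemma yields the PAC version of the theorem, and the companion theorem for worlds with both a short CNF and a short DNF. We also extend the companion theorem to arbitrary CNF queries.

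General Terms: Algorithms, Theory

Additional Key Words and Phrases: Entailment, membership queries, mistake bounds, model-based reasoning

## 1. *Introduction*

Suppose that an agent remembers a few situations that are possible in its world. Asked whether some rule always holds, it tries the rule on these situations and accepts it if none is an exception. Such an agent can be wrong in only one way: it may accept a rule whose exceptions are all missing from its memory.

When this happens the agent is shown an exception. Storing it would prevent that particular mistake, but there may be exponentially many exceptions to store. The agent should instead exchange it for an exception to the same rule that belongs to a small, fixed set of situations. The replacement is automatically new, since everything in the memory obeys the rule. The size of the fixed set then bounds the number of mistakes.

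We show that this observation proves the main theorem of Khardon and Roth [1997], on learning to reason without learning to classify. We refer to their paper as KR.

### 1.1. Overview of the Paper

The world is an unknown Boolean function $f$ of $n$ variables, and a query $\alpha$ asks whether $f\models\alpha$. The main result is KR's Theorem 6.5.1.1:

—If $f$ has a DNF with $s$ terms and the queries have a known monotone basis $B$, then an efficient agent that uses membership queries between questions makes at most $s|B|$ mistakes on any sequence of questions (Theorem 3.1.2).

We then obtain KR's other two model-based Learning to Reason theorems, 6.5.2.2 and 6.4.1:

—The same problem can be solved in the PAC sense from random examples and membership queries (Theorem 3.2.1).

—If $f$ also has a short CNF, then a polynomial training period with equivalence and membership queries suffices to answer all relevant and common queries without error (Theorem 4.1.1).

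Applying the last result to $\neg f$ gives a statement that goes beyond KR:

—In the same setting, the agent can answer every CNF query, whatever the length of its clauses and with no basis given (Theorem 4.2.1).

No proof below invokes a result of KR or of the monotone theory. We do not treat KR's separate theorem on entailment oracles and Horn approximations.

### 1.2. Comparison with Related Work

The closest earlier proof, and the simplest one we know, is KR's own. It keeps a list of models for each basis element and combines the lists into a hypothesis $h$, a conjunction of DNF formulas. It then proceeds in three steps:

1. It applies a representation theorem (KR's Corollary 6.1.2) to the query, to show that $h$ implies every query the agent accepts. A counterexample to the query is therefore a counterexample to $h$.
2. It bounds the number of changes to $h$ by quoting a bound on locally minimal models.
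3. It concludes with two theorems from Khardon and Roth [1996]. One identifies the limiting hypothesis as a least upper bound of $f$, and the other shows that characteristic models support correct deduction (KR's Theorems 6.3.4 and 6.3.5).

Our proof has no counterpart to steps 1 and 3. The query on which the agent has just failed already shows that a new model is stored. We keep the bound in step 2 and prove it. In the PAC case the same change removes KR's approximation lemma and their chain of quantified order relations (7)–(9).

The algorithmic ingredients are not new. Walking down from a positive example with membership queries goes back to the monotone DNF learners of Valiant [1984] and Angluin [1988]. Walking toward an arbitrary basis element, and counting the endpoints by terms, are due to Bshouty [1995]. Reasoning from stored models was developed by Kautz et al. [1993] and Khardon and Roth [1996]. The description of the monotone theory by subcubes appears in Feldman and Shoham [2022]. The growing samples in Section 3.2 follow Angluin [1988]. The algorithm and termination argument in Section 4.1 are Bshouty's CDNF method, written with a single list of models. Section 5 uses the powering construction of Alon et al. [1992].

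The contributions are thus the direct analysis in Section 3 and the extension in Section 4.2, which we have not seen stated before. The extension is related to the treatment of arbitrary CNF queries for Horn worlds by Kautz et al. [1993], and to compilation into disjunctions of tractable formulas [Boufkhad et al. 1997].

Section 2 contains the definitions. The main proof is Section 3.1, and it depends on nothing that follows it.

## 2. *Preliminaries*

We identify a function $g:\{0,1\}^n\to\{0,1\}$ with its set of *models*, $g^{-1}(1)$. Thus $f\models\alpha$ means $f\subseteq\alpha$. As in KR, DNF denotes the class of functions with polynomial size DNF formulas, and CNF $\cap$ DNF consists of those that also have polynomial size CNF formulas. Queries may have any polynomial size representation that can be evaluated in polynomial time.

For a set $\Gamma$ of assignments, *answering from* $\Gamma$ means answering "yes" to $\alpha$ exactly when $\Gamma\subseteq\alpha$. This takes $|\Gamma|$ evaluations of $\alpha$. If $\Gamma\subseteq f$, an answer "no" is always correct.

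### 2.1. The Learning Interface

We use four oracles for $f$.

—The *membership oracle* returns $f(x)$ on input $x$.

—The *equivalence oracle*, given a formula $h$, either confirms that $h=f$ or returns an $x$ with $h(x)\ne f(x)$. This counterexample is *positive* if $f(x)=1$ and *negative* otherwise.

—The *example oracle* returns $(x,f(x))$, with $x$ drawn independently from an unknown distribution $D$.

—The *reasoning oracle* presents a query $\alpha$ of its choice from a class $\mathcal Q$, and reports whether the agent's answer is correct. After a wrong "yes" it supplies some $x\in f\setminus\alpha$.

### 2.2. Learning to Reason

KR consider three criteria. In none of them may the agent call an oracle while answering a query.

*Definition 2.2.1.* A *mistake bound* algorithm makes polynomially many mistakes in any interaction with the reasoning oracle, and spends polynomial time on each answer and each subsequent update.

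*Definition 2.2.2.* An *exact* algorithm trains for polynomial time, and afterwards answers every query in $\mathcal Q$ correctly in polynomial time.

*Definition 2.2.3.* A query $\alpha$ is *fair* if $f\models\alpha$ or $D(f\setminus\alpha)>\epsilon$. A *PAC* algorithm trains and answers in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. For every $D$, with probability at least $1-\delta$, it answers all fair queries in $\mathcal Q$ correctly.

### 2.3. Restricted Queries

For assignments $b$ and $x$, let

$$[b,x]=\{z : z_i\in\{b_i,x_i\}\text{ for all } i\}$$

be the smallest subcube containing both.

*Definition 2.3.1.* A set $B\subseteq\{0,1\}^n$ is a (*monotone*) *basis* for $g$ if for every $x\notin g$ there is a $b\in B$ such that $[b,x]\cap g=\emptyset$.

This is KR's definition in different notation. They require $g=\bigwedge_{b\in B}\mathcal M_b(g)$, where $x\in\mathcal M_b(g)$ means that some $z\in g$ satisfies $z\oplus b\le x\oplus b$. The inequality says precisely that $z\in[b,x]$. Their equation therefore holds trivially at models of $g$ (take $z=x$), and at the other points it is Definition 2.3.1.

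*Definition 2.3.2.* A class of queries is *common* if one fixed set $B$ of polynomial size is a basis for all its members. As in KR, the algorithm is given $B$. With respect to a specified basis $B$ for $f$, a query is *relevant* if $B$ is a basis for it too.

Horn formulas and CNF formulas with clauses of length $O(\log n)$ are examples of common classes (see Section 5).

## 3. *Learning to Reason for DNF Worlds*

Throughout, $f$ has a DNF with $s$ terms. The algorithms know neither the DNF nor $s$.

### 3.1. Mistake Bound Learning to Reason

Figure 1 gives the algorithm. Its memory is a single set $\Gamma$.

> **Algorithm** *Reason*
>
> Start with $\Gamma=\emptyset$ and answer each query from $\Gamma$. After a mistake with counterexample $x$, call *Update*$(x)$.
>
> **Procedure** *Update*$(x)$, for a model $x$ of $f$
>
> For each $b\in B$:
> 1. Set $z\leftarrow x$.
> 2. While some bit $z_i\ne b_i$ can be flipped without leaving $f$, flip it. (Use membership queries.)
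> 3. Add $z$ to $\Gamma$.
>
> FIG. 1. The algorithm *Reason*.

**LEMMA 3.1.1.** *Suppose that $\Gamma$ starts empty and is changed only by Update. Then*

(i) *at all times $\Gamma\subseteq f$ and $|\Gamma|\le s|B|$;*

(ii) *after Update$(x)$, the set $\Gamma$ meets $[b,x]$ for every $b\in B$.*

PROOF. The walk from $x$ toward $b$ stays in $f\cap[b,x]$. This gives (ii) and $\Gamma\subseteq f$. Its endpoint $z$ satisfies some term $T$ of the DNF. On the variables of $T$, the values of $z$ are dictated by $T$. On every other variable $z$ agrees with $b$, since otherwise that bit could be flipped without leaving $T$. Hence $z$ is determined by the pair $(T,b)$, and there are $s|B|$ pairs. □

**THEOREM 3.1.2** (KR, Theorem 6.5.1.1). *If $B$ is a basis for every query in $\mathcal Q$, then Reason makes at most $s|B|$ mistakes. In particular, it is a mistake bound Learning to Reason algorithm for $(\mathrm{DNF},\mathcal Q)$ for every common class $\mathcal Q$.*

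PROOF. Since $\Gamma\subseteq f$, a mistake on $\alpha$ is a wrong "yes". So $\Gamma\subseteq\alpha$, and the oracle supplies $x\in f\setminus\alpha$. By the definition of a basis, some $b\in B$ has $[b,x]$ disjoint from $\alpha$, and hence from $\Gamma$. After the update, $\Gamma$ meets $[b,x]$. Thus every mistake enlarges $\Gamma$, and there are at most $s|B|$ mistakes. An answer takes at most $s|B|$ evaluations of $\alpha$, and an update takes $|B|$ walks of at most $n^2$ membership queries each. □

*Remark 3.1.3.* Both parts of the lemma survive if *Update* skips some of the walks for which $\Gamma$ already meets $[b,x]$. KR's algorithm *Ex-L2R-DNF* is of this form: it skips $b$ when an earlier walk toward $b$ ended in $[b,x]$. The proof therefore applies word for word to their algorithm. If all such walks are skipped, each remaining walk adds a model, and the entire run uses at most $s|B|n^2$ membership queries.

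### 3.2. PAC Learning to Reason

*Update* never looks at a query, so we can also feed it random examples. Start with $\Gamma=\emptyset$. In round $j=1,2,\dots$, draw

$$m_j=\left\lceil\frac{j+\ln(1/\delta)}{\epsilon}\right\rceil$$

examples and call *Update* on the positive ones. Stop after the first round in which $\Gamma$ does not grow, and from then on answer from $\Gamma$.

**THEOREM 3.2.1** (KR, Theorem 6.5.2.2). *For every common class $\mathcal Q$, this is a PAC Learning to Reason algorithm for $(\mathrm{DNF},\mathcal Q)$.*

PROOF. By Lemma 3.1.1(i) there are at most $s|B|+1$ rounds, so the time is polynomial.

Condition on the history before round $j$, and suppose that the current $\Gamma$ answers some fair query wrongly. Fix one such query $\alpha$. Then $\Gamma\subseteq\alpha$ and $D(f\setminus\alpha)>\epsilon$. As in Theorem 3.1.2, any example in $f\setminus\alpha$ forces $\Gamma$ to grow during the round. The probability of stopping at round $j$ with a faulty $\Gamma$ is therefore at most $(1-\epsilon)^{m_j}\le\delta e^{-j}$. The sum over $j\ge1$ is less than $\delta$. □

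## 4. *Learning to Reason with Equivalence Queries*

Now assume that $f$ also has a CNF with $t$ clauses, again unknown to the algorithm.

### 4.1. Relevant and Common Queries

The equivalence oracle needs a formula as input, so here we do use a hypothesis:

$$h(x)=1\iff \Gamma\text{ meets }[b,x]\text{ for every }b\in B. \tag{1}$$

It is expressed by a formula of size polynomial in $n$, $|B|$ and $|\Gamma|$, namely

$$\bigwedge_{b\in B}\ \bigvee_{z\in\Gamma}\ \bigwedge_{i:\,z_i\ne b_i}(x_i=z_i).$$

The algorithm in Figure 2 starts from any set $B_0$ of assignments, possibly empty.

> **Algorithm** *Train*$(B_0)$
>
> Set $B\leftarrow B_0$ and $\Gamma\leftarrow\emptyset$. While the equivalence oracle returns a counterexample $x$ to the current $h$:
> - If $x$ is positive, call *Update*$(x)$.
> - If $x$ is negative, add $x$ to $B$.
>
> FIG. 2. The algorithm *Train*.

Since $B$ only grows, the proof of Lemma 3.1.1 remains valid with its current value.

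**THEOREM 4.1.1.** *Train$(B_0)$ stops after at most $t+s(|B_0|+t)$ counterexamples. At that point $h=f$, and $B\supseteq B_0$ is a basis for $f$ of size at most $|B_0|+t$. Answering from $\Gamma$ is then correct for every query with basis $B$.*

PROOF. A negative counterexample $x$ falsifies some clause $C$ of the CNF. If a current $b\in B$ also falsified $C$, then so would all of $[b,x]$. As $\Gamma\subseteq f$, this would give $h(x)=0$, a contradiction. Each addition to $B$ therefore falsifies a clause that no earlier member falsifies, and there are at most $t$ additions.

A positive counterexample $x$ has $h(x)=0$, so by (1) and Lemma 3.1.1(ii) it enlarges $\Gamma$. By part (i) this happens at most $s(|B_0|+t)$ times. Hence the algorithm stops, with $h=f$.

If $x\notin f$, then by (1) $\Gamma$ misses $[b,x]$ for some $b\in B$. Every $y\in[b,x]$ has $[b,y]\subseteq[b,x]$, and so $f(y)=h(y)=0$. Thus $B$ is a basis for $f$.

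Finally, let $\alpha$ have basis $B$. If $f\models\alpha$, the answer is "yes" because $\Gamma\subseteq f$. Otherwise take $x\in f\setminus\alpha$ and $b\in B$ with $[b,x]\cap\alpha=\emptyset$. Since $h(x)=1$, the set $\Gamma$ meets $[b,x]$, and the answer is "no". □

This gives KR's Theorem 6.4.1. Take $B_0$ to be the basis of the common class. A superset of a basis is a basis, so the common queries are answered correctly. So are the relevant queries, where, as in KR's proof, relevance refers to the basis for $f$ that the algorithm finds. A prescribed polynomial size basis for $f$ can be accommodated by including it in $B_0$.

### 4.2. Arbitrary CNF Queries

For queries in CNF, the basis restriction can be dropped by learning the complement of the world.

**THEOREM 4.2.1.** *With equivalence and membership queries, there is an exact Learning to Reason algorithm for worlds in $\mathrm{CNF}\cap\mathrm{DNF}$ and all queries presented in CNF.*

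PROOF. The function $\neg f$ has a DNF with $t$ terms and a CNF with $s$ clauses. Its oracles are obtained from those of $f$ by negating labels and hypotheses. Run *Train*$(\emptyset)$ on $\neg f$. By Theorem 4.1.1 we obtain a formula for $\neg f$, so we can evaluate $f$ without an oracle. We also obtain a basis $B$ for $\neg f$ with $|B|\le s$. By definition, this means that every $x\in f$ has a $b\in B$ with $[b,x]\subseteq f$.

It suffices to decide whether $f\models C$ for a single clause $C$ that is not a tautology. Let $b^C$ be obtained from $b$ by setting the variables of $C$ so as to falsify $C$. We claim that

$$f\not\models C\iff f(b^C)=1\text{ for some }b\in B. \tag{2}$$

The implication from right to left holds because $b^C$ falsifies $C$. Conversely, take $x\in f\setminus C$ and $b\in B$ with $[b,x]\subseteq f$. The assignment $b^C$ agrees with $x$ on the variables of $C$ and with $b$ elsewhere. Hence $b^C\in[b,x]\subseteq f$.

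By (2), each clause of the query is decided by at most $s$ evaluations of the learned formula. □

## 5. *Bases for Common Queries*

The theorems above are complete as they stand. To make their standard applications self-contained as well, we exhibit the bases.

If $b$ and $x$ falsify the same clause, so does every point of $[b,x]$. Hence $B$ is a basis for a CNF formula whenever each of its nontautological clauses is falsified by some member of $B$. In particular, the assignments with at most $k$ zeros form a basis for all CNF formulas with at most $k$ positive literals per clause. For $k=1$ this is a basis of size $n+1$ for the Horn formulas.

**CLAIM 5.1.** *The CNF formulas with at most $k$ literals per clause share a basis of size at most $4^{k+1}n^2$, which can be constructed in time polynomial in $n$ and $2^k$. For $k=O(\log n)$ they therefore form a common class.*

PROOF. Let $K$ be a field of characteristic 2 with $n2^k\le|K|<n2^{k+1}$. For each $a\in K$ and each $\mathbb F_2$-linear map $L:K\to\mathbb F_2$, put $(L(a),L(a^2),\dots,L(a^n))$ in $B$. There are $|K|^2$ pairs $(a,L)$. The field and the list can be constructed by exhaustive search in time polynomial in $|K|$.

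Let $I$ be the set of indices of the variables in a clause, so that $|I|\le k$. The polynomials $\sum_{i\in J}X^i$, for nonempty $J\subseteq I$, have at most $(2^k-1)n<|K|$ roots in total. If $a$ is not one of these roots, the elements $a^i$ with $i\in I$ are linearly independent over $\mathbb F_2$. We may then choose $L$ to take any prescribed values on them, and in particular the values that falsify the clause. □

## 6. *Conclusions*

The main Learning to Reason theorem follows from two properties of a walk toward a basis element. For a suitable basis element the walk keeps the query false, and it always ends at a point determined by that element and one term. Least upper bounds and characteristic models describe which function the stored models represent, but the mistake bound and the PAC guarantee do not depend on that description.

When the world has a short CNF as well, a basis for its complement answers every CNF query. In that setting the restriction to clauses of logarithmic length is unnecessary.
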